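\documentclass[numberwithinsect]{lipics-v2021}

\newtheorem{question}[theorem]{Question}
\let\paragraph\subparagraph
\newcommand{\NP}{\textsf{NP}}
\newcommand{\Ptime}{\textsf{P}}
\newcommand{\Yes}{\textsc{Yes}}
\newcommand{\No}{\textsc{No}}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\fI}{\mathfrak I}
\DeclareMathOperator{\PCSP}{PCSP}
\DeclareMathOperator{\PExt}{PExt}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\Map}{Map}
\DeclareMathOperator{\Tow}{Tow}
\DeclareMathOperator*{\colim}{colim}
\numberwithin{equation}{section}
\nolinenumbers
\hideLIPIcs

\title{Promise constraint satisfaction over finite homotopy types:
       A dichotomy for connected templates}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Promise constraint satisfaction over finite homotopy types}
\authorrunning{Claude}
\Copyright{Claude}

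\begin{document}

\maketitle

\begin{abstract}
  Hadek, Jakl, and Opršal extended the algebraic theory of promise constraint
  satisfaction problems (PCSPs) to copresheaves, and proposed the study of
  templates built from Kan complexes with finitely many non-trivial homotopy
  groups. We classify these PCSPs when the strict side of the template is
  connected. Let $A \to B$ be diagrams of locally finite simplicial sets over a
  finite category, where every space in $A$ is connected and $B$ is fibrant and
  coskeletal. Then $\PCSP(A,B)$ is in \Ptime{} if some diagram with a Maltsev
  operation lies between $A$ and $B$, and it is \NP-hard otherwise. In
  particular, let $h$ be a map from a finite connected complex to a space with
  finitely many non-trivial homotopy groups, all finite. The promise extension
  problem for $h$ is in \Ptime{} if $h$ factors up to homotopy through a
  connected H-space, and it is \NP-hard otherwise.

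  The proof rests on a second dichotomy, which involves no topology. Every
  finite-template PCSP whose polymorphisms have bounded degree over a finite
  abelian group is in \Ptime{} or \NP-hard. In both theorems the boundary is
  decidable, and every tractable case reduces to a coset problem over finite
  groups.
\end{abstract}

\section{Introduction}

When does a promise turn a hard constraint satisfaction problem into an easy one?
A \emph{promise template} is a pair of finite structures with a homomorphism $A \to B$. The problem $\PCSP(A,B)$ asks to tell the inputs that map to $A$ from those that do not map to $B$.
For $A = B$, its complexity is given by the dichotomy theorem of Bulatov~\cite{Bulatov17} and Zhuk~\cite{Zhuk20}.
In general, the complexity still depends only on the polymorphisms $A^n \to B$~\cite{BBKO21}, but no dichotomy is known.
Complete classifications exist for special families, such as symmetric Boolean templates~\cite{BG21,FKOS19} and systems of equations over groups and monoids~\cite{LZ25}; see also~\cite{Jamesson26} for equations over other algebras.

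Hadek, Jakl, and Opršal~\cite{HJO26} rebuilt this theory for copresheaves, so that simplicial sets, with or without a group action, become templates in their own right.
They single out templates that involve Kan complexes with finitely many non-trivial homotopy groups.
For these, constraint satisfaction meets the \emph{extension problem} of algebraic topology, whose algorithmic study goes back to Brown~\cite{Brown57}.
That problem is solvable in polynomial time in the stable range of any fixed dimension~\cite{CKMVW14a}. Outside this range it is undecidable for some targets~\cite{CKMVW14b} and decidable for others~\cite{Vokrinek17,Manin23}.
If the homotopy groups are finite and there is no promise, a dichotomy follows from the Bulatov--Zhuk theorem for copresheaves~\cite{HJO26}.
This paper treats the promise case, where no such general theorem is available.

\paragraph*{Our contributions}

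Fix a finite category $\cS$. A \emph{diagram} is a functor from $\cS$ to simplicial sets.
It is \emph{locally finite} if it has finitely many simplices in each dimension, and \emph{connected} if all its values are non-empty and connected.
It is \emph{fibrant} if maps into it extend along every inclusion that is a weak equivalence at each object; for trivial $\cS$ this means a Kan complex.
It is \emph{$\ell$-coskeletal} if maps into it extend uniquely from $\ell$-skeleta.

\begin{definition} \label{def:template}
  A \emph{finite homotopy type} is a diagram that is locally finite, fibrant, and $\ell$-coskeletal for some $\ell$.
  A \emph{connected template} is a pair of diagrams $(A,B)$ with a map $A \to B$, where $A$ is locally finite and connected, and $B$ is a finite homotopy type.
\end{definition}

Every connected space with finitely many non-trivial homotopy groups, all finite, has such a model $B$, namely its minimal Kan complex. Group actions are covered by Example~\ref{ex:cobar}.

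Instances are finite diagrams truncated at dimension $\ell$. Thus $\PCSP(A,B)$ is a finite-template PCSP in the sense of~\cite{HJO26}.
For a fixed map $h\colon A \to B$ we also consider the version with constants, $\PExt(h)$. Its input is a pair $X_0 \subseteq X$ with a map $g\colon X_0 \to A$. The answer is \Yes{} if $g$ extends to $X$, and \No{} if $hg$ does not.
A \emph{Maltsev operation} on $C$ is a map $m\colon C^3 \to C$ with $m(x,y,y) = m(y,y,x) = x$.

\begin{theorem} \label{thm:main}
  Let $(A,B)$ be a connected template.
  \begin{enumerate}
    \item If there are maps $A \to C \to B$ where the diagram $C$ has a Maltsev operation, then $\PCSP(A,B)$ is in \Ptime.
    \item If there are no such maps, then $\PCSP(A,B)$ is \NP-hard.
  \end{enumerate}
  The same holds for $\PExt(h)$ if the composite $A \to C \to B$ is required to be $h$.
\end{theorem}

Nothing is assumed about the fundamental groups or their actions.
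In the first case $C$ can be chosen from an explicit sequence of locally finite diagrams, and it is decidable which case holds.
For a single space, the theorem reads as follows.

\begin{corollary} \label{cor:extension}
  Let $Y$ be a finite connected simplicial set, let $Z$ be a connected CW complex with finitely many non-trivial homotopy groups, all finite, and let $h\colon |Y| \to Z$.
  Given finite simplicial sets $X_0 \subseteq X$ and $g\colon X_0 \to Y$, consider the problem of telling whether $|g|$ extends continuously to $|X|$, or not even $h|g|$ does.
  This problem is in \Ptime{} if $h$ factors up to homotopy through a connected CW H-space, and it is \NP-hard otherwise.
\end{corollary}

\begin{example}
  For $Z = K(G,1)$, the criterion says that the image of $\pi_1(Y)$ in $G$ is abelian. This agrees with the criterion of Larrauri and Živný~\cite{LZ25} for promise equations over groups with all constants.

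  For a higher example, fix a prime $p$ and $k \geq 2$. Let $Z$ be the homotopy fibre of the cup power $x^k\colon K(\ZZ/p,2) \to K(\ZZ/p,2k)$, and let $h\colon S^2 \to Z$ generate $\pi_2$.
  By a theorem of James~\cite{James55}, the criterion holds if and only if $h$ extends over $\Omega S^3$. The cohomology of $\Omega S^3$ is a divided power algebra, so this happens exactly when $p$ divides $k!$.
  The problem is therefore \NP-hard for $k<p$ and in \Ptime{} for $k \geq p$. For $k = p+1$ it is tractable although neither $S^2$ nor $Z$ is an H-space.
\end{example}

Theorem~\ref{thm:main} is derived from a result on ordinary finite templates.
Let $D$ be a non-empty finite set and $G$ a finite abelian group. A function $D^n \to G$ has \emph{degree at most $d$} if it is a sum of functions that each depend on at most $d$ coordinates. These functions form a minion $P_d(D,G)$.

\begin{theorem} \label{thm:degree}
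  Let $(A,B)$ be a promise template of finite relational structures or finite copresheaves such that $\pol(A,B)$ embeds in some $P_d(D,G)$.
  If $A \to C \to B$ for some $C$ with a Maltsev operation, then $\PCSP(A,B)$ is in \Ptime. Otherwise it is \NP-hard.
\end{theorem}

\begin{example}
  Let $d \geq 1$, and let $A$ and $B$ have domain $\mathbb F_2$ and a relation of arity $2^{d+1}$. In $A$ it consists of the tables of affine functions on $\mathbb F_2^{d+1}$, and in $B$ of the tuples of even weight.
  The polymorphisms are the polynomials of degree at most $d$. Theorem~\ref{thm:degree} classifies every promise template obtained by adding further relations, with no symmetry assumption.
\end{example}

\subsection{Our approach}

Both dichotomies are organised around one infinite minor condition. A \emph{Maltsev tower} is a sequence of polymorphisms $f_0, f_1, \dots$ of arities $1, 3, 9, \dots$ such that
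\begin{equation} \label{eq:tower}
  f_{i+1}(\bar x, \bar y, \bar y) = f_{i+1}(\bar y, \bar y, \bar x) = f_i(\bar x).
\end{equation}
Nesting a Maltsev operation in itself produces a tower. The converse is the main difficulty, since polymorphisms of a promise template cannot be composed.

\paragraph{Hardness}
We show that the absence of a tower implies \NP-hardness, using the combinatorial gap theorem of Barto and Kozik~\cite{BK22}.
The decoding uses small sets of coordinates that control a polymorphism, in the manner of the smug sets of Brandts, Wrochna, and Živný~\cite{BWZ21}.

\paragraph{Tractability}
We turn a tower of degree $d$ into a Maltsev sandwich by induction on $d$. Certain functions can be added freely to the minors of the tower. Modulo these, each minor is determined by data of degree $d-1$.
This alternative is modelled on the regularity lemma for polynomials~\cite{GT09} and on Draisma's induction for polynomial functors~\cite{Draisma19,BDR22}. Those arguments take linear combinations of inputs. Here we may only identify variables, and our proof uses Ramsey's theorem instead.

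\paragraph{Topology}
Polymorphisms of a connected template need not have bounded degree. We first lift a tower to targets whose homotopy groups are $p$-groups, and then deform the whole tower to one of bounded degree.
The principle that homotopy classes of maps into nilpotent spaces are governed by invariants of finite degree appears in work of Podkorytov~\cite{Podkorytov16}.

\subsection{Organisation of the paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:heaps} describes the algorithm and Section~\ref{sec:hardness} the hardness criterion.
Theorem~\ref{thm:degree} is proved in Section~\ref{sec:degree}, without any topology.
Theorem~\ref{thm:main} and Corollary~\ref{cor:extension} are proved in Section~\ref{sec:topology}. Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries} \label{sec:prelim}

\subsection{Minions}

A \emph{minion} $\cN$ is a functor from non-empty finite sets to sets, and a \emph{homomorphism} of minions is a natural transformation.
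For $f \in \cN(S)$ and $\sigma\colon S \to T$, the \emph{minor} $\cN(\sigma)(f)$ is written $f^\sigma$. For minions of functions, $f^\sigma(\bar x) = f(\bar x\sigma)$.
The polymorphism minion is $\pol(A,B)(T) = \hom(A^T,B)$.
It is a right Kan extension, so homomorphisms $\cN \to \pol(A,B)$ correspond to maps $\cN\circ A \to B$, where we put $\cN(\emptyset) = \emptyset$~\cite[Section~4.1]{HJO26}. As in~\cite{HJO26}, we treat relational structures as copresheaves.

We write $[n] = \{1,\dots,n\}$. A \emph{tower} in $\cN$ is an infinite sequence $f_i \in \cN([3]^i)$, $i \geq 0$, satisfying the minor identities~\eqref{eq:tower}. The three blocks of variables are indexed by the last coordinate of $[3]^{i+1}$.
We call $f_0$ the \emph{base}. A finite sequence $f_0,\dots,f_t$ of this kind is a \emph{partial tower of height $t$}.

\begin{example} \label{ex:tower}
  Let $A \to C \to B$, and let $m$ be a Maltsev operation on $C$. Put $m_0(x) = x$ and $m_{i+1}(\bar x,\bar y,\bar z) = m(m_i(\bar x), m_i(\bar y), m_i(\bar z))$.
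  Composing with the two maps gives a tower in $\pol(A,B)$ whose base is the composite $A \to B$.
\end{example}

\subsection{Functions of bounded degree}

Let $P = P_d(D,G)$. Each $P(T)$ is a finite abelian group, and taking minors is additive.

\begin{lemma} \label{lem:difference}
  \begin{enumerate}
    \item Let $f \in P(S)$, let $\sigma,\sigma^*\colon S \to T$, and let $U_0,\dots,U_d \subseteq S$ be disjoint. For $J \subseteq \{0,\dots,d\}$, let $\sigma_J$ agree with $\sigma^*$ on $\bigcup_{j\in J} U_j$ and with $\sigma$ elsewhere. Then $\sum_J (-1)^{|J|} f^{\sigma_J} = 0$.
    \item Every $f \in P(T)$ is an integer combination of minors $f^\sigma$ where $\sigma\colon T \to T$ takes at most $d+1$ values.
  \end{enumerate}
\end{lemma}

\begin{proof}
  A function of at most $d$ coordinates ignores some $U_j$, which gives (1).
  If $\sigma$ takes distinct values $t^*,t_0,\dots,t_d$, apply (1) with $U_j = \sigma^{-1}(t_j)$ and the constant map $\sigma^* = t^*$. This expresses $f^\sigma$ through minors along maps with smaller image, and (2) follows by induction.
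\end{proof}

The next argument is standard for polynomials modulo composite numbers; cf.~\cite{BBR94}. We identify $\{0,1\}^r$ with the subsets of $[r]$.

\begin{lemma} \label{lem:ramsey}
  For every $d$ and every finite abelian group $H$ there is $r$ such that each $\varphi\colon\{0,1\}^r \to H$ of degree at most $d$ satisfies $\varphi(I) = \varphi(\emptyset)$ for some $I \neq \emptyset$.
\end{lemma}

\begin{proof}
  Write $\varphi(I) = \sum_{J \subseteq I,\, |J| \leq d} a_J$ and put $N = |H|\,d!$.
  For large $r$, Ramsey's theorem gives a set $I$ of size $N$ on whose subsets $a_J$ depends only on $|J|$.
  For $1 \leq j \leq d$, the number $\binom Nj = \frac Nj\binom{N-1}{j-1}$ is divisible by $|H|$. Hence $\varphi(I) = a_\emptyset$.
\end{proof}

\begin{lemma} \label{lem:compose}
  Let $\phi\colon H \to H'$ be any function between finite abelian $p$-groups. There is $e$ such that $\phi\circ f$ has degree at most $ed$ whenever $f\colon D^T \to H$ has degree at most $d$.
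\end{lemma}

\begin{proof}
  Extend $\phi$ linearly to the group ring $(\ZZ/|H'|)[H]$. Its augmentation ideal is nilpotent; say the $(e+1)$-st power is zero.
  If $f = \sum_i f_i$ where each $f_i$ depends on at most $d$ coordinates, then $[f] = \prod_i \bigl(1 + ([f_i]-1)\bigr)$. Each non-zero term in the expansion involves at most $e$ of the $f_i$.
\end{proof}

\subsection{Diagrams of spaces} \label{sec:diagrams}

We use standard simplicial homotopy theory~\cite{May67,BK72,Lurie09}.
Our fibrant diagrams are the fibrant objects of the injective model structure, in which every inclusion is a cofibration.
So if $B$ is fibrant, every morphism $X \to B$ of the homotopy category is represented by a map, and homotopies extend along inclusions. We write $[X,B]$ for the set of homotopy classes.
The mapping space $\Map(X,B)$ is the homotopy limit of the spaces $\Map(X(s),B(t))$ over the arrows $s \to t$ of $\cS$.
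If $B$ is also $\ell$-coskeletal, then $\pi_j B(s) = 0$ for $j \geq \ell$. In that case a map $X \to X'$ that is $\ell$-connected at each object induces a bijection $[X',B] \to [X,B]$.

The \emph{bar construction} of a diagram $X$ is given by
\[
  QX(s)_n = \coprod_{s_0 \to \dots \to s_n \to s} X(s_0)_n .
\]
The natural map $QX \to X$ is a weak equivalence, and $Q$ turns inclusions into relative free cell complexes.
Its right adjoint $R$ therefore sends objectwise Kan fibrations to injective fibrations. If $B$ is a diagram of Kan complexes, then $B \to RB$ is a weak equivalence.

\begin{example} \label{ex:cobar}
  If $B$ is any diagram of locally finite $\ell$-coskeletal Kan complexes, then $RB$ is a finite homotopy type.
  When $\cS$ is a group acting freely on $X$, there is a map $X \to RB$ if and only if there is an equivariant continuous map $|X| \to |B|$.
\end{example}

\section{Free heaps provide algorithms} \label{sec:heaps}

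For a set $T$, let $M(T)$ be the set of products $x_0x_1^{-1}x_2\cdots x_{2k-1}^{-1}x_{2k}$, with all $x_i \in T$, in the free group on $T$.
This is the \emph{free heap} on $T$. It carries the natural Maltsev operation $uv^{-1}w$.

Let $\Phi_T$ be the subgroup generated by the elements $xy^{-1}$ for $x,y \in T$. For any $z \in T$, it is free on the elements $xz^{-1}$ with $x \neq z$, and $M(T) = \Phi_T z$.
So the free abelian group $\ZZ M(T)$ is a free $\ZZ\Phi_T$-module of rank one.
Let $\fI^k \subseteq \ZZ M(T)$ be its product with the $k$-th power of the augmentation ideal. This subgroup is natural in $T$, and is spanned by the elements
\begin{equation} \label{eq:span}
  (x_1y_1^{-1}-1)\cdots(x_ky_k^{-1}-1)\,w, \qquad x_i,y_i \in T,\ w \in M(T).
\end{equation}

For $n \geq 2$, let $M_n(T)$ be the image of $M(T)$ in $\ZZ M(T)/(n\ZZ M(T) + \fI^{n+1})$.
After a choice of $z$, it is the image of $\Phi_T$ in the unit group of a ring, and this ring is finite if $T$ is.
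Hence the Maltsev operation descends to $M_n$. The natural map $T \to M_n(T)$ is injective.
The coordinates of $M_n$ are counts of scattered subwords modulo $n$; such counts also appear in a recent CSP algorithm of Bodirsky~\cite{Bodirsky26}.

\begin{lemma} \label{lem:algorithm}
  Let $(A,B)$ be a finite template. If $M_n\circ A \to B$, then $\PCSP(A,B)$ is in \Ptime. If some such map extends $h$, then $\PExt(h)$ is in \Ptime.
\end{lemma}

\begin{proof}
  As $A \to M_n\circ A \to B$, it suffices to decide whether $X$ maps to $M_n\circ A$, with prescribed values on $X_0$ in the second case.
  This is a CSP with constants over a fixed finite template with a Maltsev polymorphism, indeed a coset problem over finite groups. Such problems are in \Ptime~\cite{FV98,BD06}.
\end{proof}

The following lifting property is the reason for using free heaps rather than affine spaces.

\begin{lemma} \label{lem:lift}
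  Let $P = P_d(D,G)$, and let $K \subseteq P$ be a subminion such that every $K(T)$ is a subgroup.
  \begin{enumerate}
    \item Every minion homomorphism $M \to P/K$ lifts to a minion homomorphism $M \to P$.
    \item Every minion homomorphism $M \to P$ factors through $M_n$ whenever $n \geq \max(d,2)$ is a multiple of $|G|$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Extend $\theta\colon M \to P/K$ linearly to $\ZZ M$. We claim that it vanishes on $\fI^{d+1}$.
  Given an element~\eqref{eq:span} with $k = d+1$, take new letters $x_i'$ and put $v = x_1'y_1^{-1}\cdots x_k'y_k^{-1}w$.
  The element is the alternating sum of the $2^k$ minors of $v$ that send each $x_i'$ to $x_i$ or to $y_i$. Its image is zero by Lemma~\ref{lem:difference}(1). The case $K = 0$ proves (2).

  For (1), it now suffices to show that $\ZZ M/\fI^{2d+2}$ is projective among functors from non-empty finite sets to abelian groups.
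  Let $V \subseteq \ZZ T$ consist of the vectors with sum zero, and put $L_i = \ZZ T \otimes V^{\otimes 2i}$.
  The functor $\ZZ[T^{2i+1}]$ is projective by the Yoneda lemma. It retracts onto $L_i$ by
  \[
    (x_0,\dots,x_{2i}) \mapsto x_0\otimes(x_1-x_0)\otimes\dots\otimes(x_{2i}-x_0),
  \]
  so $L_i$ is projective too.
  Sending $(x_0,\dots,x_{2i})$ to $x_0x_1^{-1}\cdots x_{2i}$ gives a natural map
  \[
    L_0\oplus\dots\oplus L_d \to \ZZ M/\fI^{2d+2}.
  \]

  We check that this map is bijective. Fix $z \in T$ and put $\xi_x = xz^{-1}-1$ for $x \neq z$.
  By the Magnus expansion, the target has a basis consisting of the elements $\xi_{x_1}\cdots\xi_{x_k}z$ with $k \leq 2d+1$.
  The group $L_i$ has a basis consisting of the tensors
  \[
    z\otimes(x_1-z)\otimes\dots\otimes(x_{2i}-z)
    \quad\text{and}\quad
    (x_0-z)\otimes(x_1-z)\otimes\dots\otimes(x_{2i}-z)
  \]
  with all $x_j \neq z$. Up to longer monomials, they are sent to $(-1)^i\xi_{x_1}\cdots\xi_{x_{2i}}z$ and $(-1)^i\xi_{x_0}\cdots\xi_{x_{2i}}z$, respectively. So the matrix of the map is triangular with $\pm1$ on the diagonal.
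\end{proof}

The decomposition in this proof is analogous to the description of a tensor algebra by even differential forms, due to Cuntz and Quillen~\cite{CQ95}.

\section{Missing towers provide hardness} \label{sec:hardness}

\begin{definition}
  A minion $\cN$ with finite values is \emph{recurrent} if for every $T$ there is $r$ with the following property.
  Whenever $f \in \cN(S)$, $\sigma\colon S \to T$, $x,y \in T$, and $Y \subseteq \sigma^{-1}(x)$ has $r$ elements, one can change the value of $\sigma$ to $y$ on some non-empty subset of $Y$ without changing $f^\sigma$.
\end{definition}

Every subminion of $P = P_d(D,G)$ is recurrent, by Lemma~\ref{lem:ramsey} with $H = P(T)$.

\begin{theorem} \label{thm:hardness}
  Let $(A,B)$ be a finite template, and let $\xi\colon\pol(A,B) \to \cN$ be a homomorphism to a recurrent minion.
  If $\cN$ has no tower, then $\PCSP(A,B)$ is \NP-hard. If $\cN$ has no tower with base $\xi(h)$, then $\PExt(h)$ is \NP-hard.
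\end{theorem}

\subsection{Controlling sets}

Let $f \in \cN(S)$ and $\sigma\colon S \to T$. For $U \subseteq S$, let $\sigma^U\colon S \to T\times[2]$ equal $(\sigma,1)$ on $U$ and $(\sigma,2)$ elsewhere.
We say that $U$ \emph{controls} $(f,\sigma)$ if the minors of $f$ along $\sigma^U$ and $\sigma^S$ are equal.
For a function $f$, this says that the input equal to $\bar x\sigma$ on $U$ and to $\bar y\sigma$ elsewhere always has the value $f(\bar x\sigma)$.

\begin{lemma} \label{lem:control}
  \begin{enumerate}
    \item If $U$ controls $(f^\tau,\sigma)$, then $\tau^{-1}(U)$ controls $(f,\sigma\tau)$.
    \item If two disjoint sets control $(f,\sigma)$, then $f$ has a minor $g \in \cN(T\times[3])$ with $g(\bar x,\bar y,\bar y) = g(\bar y,\bar y,\bar x) = f^\sigma(\bar x)$.
    \item If $\cN$ is recurrent, then $(f,\sigma)$ is controlled by a set whose size is bounded in terms of $\cN$ and $T$.
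  \end{enumerate}
\end{lemma}

\begin{proof}
  Item (1) is immediate. For (2), take the minor along the map that equals $(\sigma,1)$ on the first set, $(\sigma,3)$ on the second, and $(\sigma,2)$ elsewhere.

  For (3), let $r$ be the constant of recurrence for $T\times[2]$. The set $S$ controls $(f,\sigma)$, so there is a minimal controlling set $U$.
  If $r$ elements of $U$ had the same value $t$ under $\sigma$, recurrence would let us move some of them from $(t,1)$ to $(t,2)$. This would give a smaller controlling set. Hence $|U| < r|T|$.
\end{proof}

\subsection{The reduction}

Given a graph $\mathbf G$ and a set $I$ of its vertices, let $C_I$ be the set of proper $3$-colourings of the subgraph induced by $I$.
We use the two-layer case of the main theorem of Barto and Kozik, applied to graph colouring.

\begin{theorem}[\cite{BK22}] \label{thm:bk}
  For every $c$ there are $a \geq b$ with the following property. Let $\mathbf G$ have at least $a$ vertices. For every vertex set $J$ of size $a$ or $b$, let $L(J) \subseteq C_J$ be a non-empty set of size at most $c$.
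  Suppose that, whenever $J' \subseteq J$ have sizes $b$ and $a$, some member of $L(J)$ restricts to a member of $L(J')$. Then $\mathbf G$ is $3$-colourable.
\end{theorem}

A \emph{$k$-family} for $\mathbf G$ consists of elements $f_I \in \cN(C_I)$, for all $|I| \leq k$, such that $f_I$ is the minor of $f_J$ along the restriction $C_J \to C_I$ whenever $I \subseteq J$. In particular, these $C_I$ must be non-empty.

\begin{lemma} \label{lem:family}
  Let $\cN$ be recurrent. For every $t$ there is $k_t$ with the following property.
  If $k \geq k_t$ and $(f_I)$ is a $k$-family for a graph that is not $3$-colourable, then some $f_I$ with $|I| \leq k_t$ has a minor that is the last term of a partial tower of height $t$ with base $f_\emptyset$.
\end{lemma}

\begin{proof}
  Put $k_0 = 0$. Given $k_t$, let $c$ be the bound of Lemma~\ref{lem:control}(3) for $T = [3]^t$. Take $a$ and $b$ from Theorem~\ref{thm:bk}, and put $k_{t+1} = k_t+a$.

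  Let $k \geq k_{t+1}$. The graph has more than $k$ vertices, since any $k$ of them can be coloured.
  By induction, a partial tower of height $t$ ends in some $f_I^\sigma$ with $|I| \leq k_t$.
  For $|J| \leq a$, let $\sigma_J\colon C_{I\cup J} \to [3]^t$ be restriction followed by $\sigma$. Choose a set $U_J \subseteq C_{I\cup J}$ of size at most $c$ that controls $(f_{I\cup J},\sigma_J)$.
  By Lemma~\ref{lem:control}(2), it suffices to find two disjoint controlling sets for one of these pairs.

  If some $U_J$ is empty, use it twice. Otherwise let $L(J)$ be the image of $U_J$ in $C_J$.
  By Theorem~\ref{thm:bk}, there are $J' \subseteq J$ such that no member of $L(J)$ restricts to a member of $L(J')$.
  Then $U_J$ is disjoint from the preimage of $U_{J'}$ in $C_{I\cup J}$. This preimage is a controlling set by Lemma~\ref{lem:control}(1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
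  By K\H{o}nig's lemma, for some $t$ there is no partial tower of height $t$ (with base $\xi(h)$, in the second case). The indicator structure of the identities of such a partial tower is then a fixed \No{} instance.

  We reduce from $3$-colouring. Given $\mathbf G$, compute
  \[
    X = \colim_{|I| \leq k_t} A^{C_I}
  \]
  together with the map $A = A^{C_\emptyset} \to X$. This takes polynomial time.
  A colouring of $\mathbf G$ selects compatible projections, and hence gives a retraction $X \to A$.
  So if some $C_I$ is empty, or if $A \to X$ is not injective, we may output the fixed \No{} instance.
  Otherwise we output $X$, with $X_0 = A$ and $g$ the identity in the second case.

  Colourable graphs are sent to \Yes{} instances. A map $X \to B$ is a compatible family of polymorphisms, and $\xi$ turns it into a $k_t$-family. If the map extends $h$, then $f_\emptyset = \xi(h)$.
  By Lemma~\ref{lem:family}, graphs that are not colourable are sent to \No{} instances.
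\end{proof}

\section{Dichotomy for polymorphisms of bounded degree} \label{sec:degree}

The following theorem connects the two previous sections.

\begin{theorem} \label{thm:tower}
  Let $(f_i)$ be a tower in $P_d(D,G)$. Then there is a homomorphism from $M$ to the minion of all minors of the $f_i$.
\end{theorem}

\subsection{Functions of infinite arity}

Let $\Omega = [3]^{\mathbb N}$ be the Cantor space. All subsets of $\Omega$ below are clopen, and all maps from $\Omega$ to finite sets are continuous. Let $C(\Omega,D)$ be the set of such maps to $D$.

A function $f\colon C(\Omega,D) \to G$ has a minor $f^\sigma(\bar x) = f(\bar x\sigma)$ for each $\sigma\colon\Omega \to T$. These minors form a minion $\langle f\rangle$. We say that $f$ has degree at most $d$ if all its minors do.
Write $c[U\leftarrow c']$ for the map equal to $c'$ on $U$ and to $c$ elsewhere. As before, $U$ \emph{controls} $(f,\sigma)$ if
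\[
  f\bigl(\bar y\sigma[U\leftarrow\bar x\sigma]\bigr) = f(\bar x\sigma)
  \qquad\text{for all } \bar x,\bar y \in D^T .
\]
We say that $f$ \emph{splits} if every $(f,\sigma)$ is controlled by two disjoint sets.

If $f$ splits, then every $(f,\sigma)$ is controlled by arbitrarily many disjoint sets.
Indeed, suppose that $U$ controls $(f,\sigma)$ and that $U'$ controls $(f,(\sigma,1_U))$. Applying the two equations in turn shows that $U\cap U'$ controls $(f,\sigma)$. So every controlling set contains two disjoint ones.

A tower $(f_i)$ defines such a function: put $f(c) = f_i(c)$ if $c$ depends only on the first $i$ coordinates of $\Omega$. By~\eqref{eq:tower}, this does not depend on $i$.
If $\sigma$ depends only on the first $i$ coordinates, then $(f,\sigma)$ is controlled by the sets $\{\omega_{i+1} = 1\}$ and $\{\omega_{i+1} = 3\}$.
Theorem~\ref{thm:tower} therefore follows from the next proposition.

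\begin{proposition} \label{prop:split}
  If $f\colon C(\Omega,D) \to G$ splits and has degree at most $d$, then $M \to \langle f\rangle$.
\end{proposition}

We argue by induction on $d$, for all $G$ at once. If $d = 0$, then $f$ is constant and the claim is trivial.
For the rest of the section, let $d \geq 1$, $P = P_d(D,G)$, and $\cN = \langle f\rangle$.

\subsection{Free translations}

We say that $g \in \cN(V)$ \emph{admits} $\kappa \in P(T)$ if there are $F \in \cN(V\sqcup W)$ and $\alpha,\beta\colon W \to T$ such that
\begin{equation} \label{eq:admit}
  F(\bar u,y,\dots,y) = g(\bar u)
  \qquad\text{and}\qquad
  F(\bar u,\bar x\alpha) - F(\bar u,\bar x\beta) = \kappa(\bar x)
\end{equation}
for all $\bar u \in D^V$, $y \in D$, and $\bar x \in D^T$.
In that case every minor of $g$ admits every minor of $\kappa$.
Call $\kappa$ \emph{free} if every element of $\cN$ admits it. Let $K(T)$ be the subgroup of $P(T)$ generated by the free elements. Then $K$ is a subminion of $P$.

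\begin{lemma} \label{lem:translate}
  For every $T$, we have $\cN(T) + K(T) = \cN(T)$.
\end{lemma}

\begin{proof}
  As $P(T)$ is finite, it suffices to show that $g+\kappa \in \cN(T)$ for $g \in \cN(T)$ and free $\kappa \in P(T)$.
  Take $r$ from Lemma~\ref{lem:ramsey} for $H = P(T)$. Put $F_0 = g$. For $i = 1,\dots,r$, choose
  \[
    F_i \in \cN(T\sqcup W_1\sqcup\dots\sqcup W_i)
    \qquad\text{and}\qquad
    \alpha_i,\beta_i\colon W_i \to T
  \]
  witnessing that $F_{i-1}$ admits $\kappa$.

  Fix $t^* \in T$. For $I \subseteq [r]$, consider the map that is the identity on $T$, equals $\beta_i$ on $W_i$ for $i \in I$, and is constantly $t^*$ on the other blocks. Let $\varphi(I) \in \cN(T)$ be the minor of $F_r$ along this map.
  Then $\varphi$ has degree at most $d$, and $\varphi(\emptyset) = g$. So $\varphi(I) = g$ for some non-empty $I$.

  Let $i = \max I$. All blocks after $W_i$ are constant, so $\varphi(I)$ is the corresponding minor of $F_i$, by the first equation in~\eqref{eq:admit}.
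  By the second equation, replacing $\beta_i$ with $\alpha_i$ in this minor gives $g+\kappa$.
\end{proof}

\begin{lemma} \label{lem:witness}
  There is $\rho\colon\Omega \to V$ such that every $\kappa$ admitted by $f^\rho$ belongs to $K$.
\end{lemma}

\begin{proof}
  The sets $P([j])$ with $j \leq d+1$ contain finitely many non-free elements. For each of them, choose a minor of $f$ that does not admit it.
  Let $\rho$ be a common refinement of the maps defining these minors, so that all of them are minors of $f^\rho$.
  If $f^\rho$ admits $\kappa$, then every minor of $\kappa$ of arity at most $d+1$ is admitted by all the chosen functions, and so it is free.
  Thus $\kappa \in K$ by Lemma~\ref{lem:difference}(2).
\end{proof}

\subsection{Lowering the degree}

Fix $\rho$ as in Lemma~\ref{lem:witness}, and fix disjoint sets $U_0,\dots,U_d$ that control $(f,\rho)$.
For $J \subseteq \{0,\dots,d\}$, put $U_J = \bigcup_{j\in J} U_j$. For non-empty $J$ and for $c \in C(\Omega,D)$, $\bar u \in D^V$, and $y \in D$, put
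\[
  c_{J,\bar u,y} = c\,[U_J\leftarrow y]\,[U_{\min J}\leftarrow\bar u\rho].
\]
Let $\partial_Jf(c)$ be the function $(\bar u,y) \mapsto f(c_{J,\bar u,y})$, taken modulo constant functions. It is an element of the finite abelian group $G^{D^V\times D}/G$.
Finally, let $\partial f = (\partial_Jf)_{J\neq\emptyset}$.

\begin{lemma} \label{lem:derivative}
  The function $\partial f$ splits and has degree at most $d-1$.
\end{lemma}

\begin{proof}
  Given $\sigma\colon\Omega \to T$, let $\tau$ be the common refinement of $\sigma$, $\rho$, and the indicator functions of the $U_j$.

  Write $f^\tau$ as a sum of terms that each depend on at most $d$ cells of $\tau$, and evaluate at $(\bar x\sigma)_{J,\bar u,y}$.
  A term that involves no cell inside $U_J$ is constant in $(\bar u,y)$, so it contributes nothing to $\partial_Jf$. Every other term depends on at most $d-1$ entries of $\bar x$. This proves the degree bound.

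  The operation $c \mapsto c_{J,\bar u,y}$ preserves maps that factor through $\tau$, and
  \[
    \bigl(c[U\leftarrow c']\bigr)_{J,\bar u,y} = c_{J,\bar u,y}\,[U\leftarrow c'_{J,\bar u,y}].
  \]
  So every set that controls $(f,\tau)$ also controls $(\partial f,\sigma)$.
\end{proof}

\begin{lemma} \label{lem:determine}
  Let $\sigma,\sigma'\colon\Omega \to T$. If $(\partial f)^\sigma = (\partial f)^{\sigma'}$, then $f^\sigma - f^{\sigma'} \in K(T)$.
\end{lemma}

\begin{proof}
  Fix $t^* \in T$. Put $\sigma_J = \sigma[U_J\leftarrow t^*]$, and define $\sigma'_J$ in the same way.
  Lemma~\ref{lem:difference}(1), applied to a sufficiently fine minor of $f$, gives
  \[
    \sum_J (-1)^{|J|}\bigl(f^{\sigma_J} - f^{\sigma'_J}\bigr) = 0 .
  \]
  So it suffices to show that $\kappa = f^{\sigma_J} - f^{\sigma'_J}$ lies in $K(T)$ for each non-empty $J$.

  By assumption, the difference
  \begin{equation} \label{eq:diff}
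    f\bigl((\bar x\sigma)_{J,\bar u,y}\bigr) - f\bigl((\bar x\sigma')_{J,\bar u,y}\bigr)
  \end{equation}
  does not depend on $\bar u$ or $y$. Setting $y$ and all entries of $\bar u$ to $x_{t^*}$ shows that it equals $\kappa(\bar x)$.

  Let $j = \min J$ and $W = T\times T$, with projections $\alpha,\beta\colon W \to T$. Let $F \in \cN(V\sqcup W)$ be the minor of $f$ along the map that equals $\rho$ on $U_j$ and $(\sigma_J,\sigma'_J)$ elsewhere.
  Since $U_j$ controls $(f,\rho)$, we have $F(\bar u,y,\dots,y) = f^\rho(\bar u)$.
  Moreover, $F(\bar u,\bar x\alpha) - F(\bar u,\bar x\beta)$ is the difference~\eqref{eq:diff} at $y = x_{t^*}$.
  Thus $f^\rho$ admits $\kappa$, and Lemma~\ref{lem:witness} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
  By Lemma~\ref{lem:derivative} and induction, there is a homomorphism $M \to \langle\partial f\rangle$.
  By Lemma~\ref{lem:determine}, the rule $(\partial f)^\sigma \mapsto f^\sigma + K$ defines a homomorphism $\langle\partial f\rangle \to P/K$.
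  By Lemma~\ref{lem:lift}(1), the composite lifts to a homomorphism $M \to P$. The values of the lift lie in $\cN+K$, which equals $\cN$ by Lemma~\ref{lem:translate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
  The minion $\pol(A,B)$ is recurrent. If it has no tower, then the problem is \NP-hard by Theorem~\ref{thm:hardness}, and no $C$ exists by Example~\ref{ex:tower}.
  If it has a tower, then $M_n\circ A \to B$ by Theorem~\ref{thm:tower} and Lemma~\ref{lem:lift}(2). So we can take $C = M_n\circ A$, and the problem is in \Ptime{} by Lemma~\ref{lem:algorithm}.
\end{proof}

\section{Dichotomy for connected templates} \label{sec:topology}

Throughout this section, $A$ is a locally finite connected diagram.
For a fibrant diagram $Z$, a \emph{homotopy tower} in $Z$ is a tower in the minion $T \mapsto [A^T,Z]$. Theorem~\ref{thm:main} follows from two statements.

\begin{proposition} \label{prop:recurrent}
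  If $B$ is a finite homotopy type, then the minion $T \mapsto [A^T,B]$ is recurrent.
\end{proposition}

\begin{proposition} \label{prop:extend}
  Let $B$ be a finite homotopy type. If the class of $h\colon A \to B$ is the base of a homotopy tower, then $h$ extends to $M_n\circ A$ for some $n$.
\end{proposition}

\subsection{Recurrence via James}

\begin{proof}[Proof of Proposition~\ref{prop:recurrent}]
  Let $B$ be $\ell$-coskeletal. A locally finite diagram has only finitely many maps to $B$, so the minion has finite values.

  Fix $T$ and $x,y \in T$. For a set $N$, let $E(N)$ consist of the pairs $(\bar a,w)$, where $\bar a \in N^T$ and $w$ is a word over $N$ taken modulo deletion of the letter $a_x$.
  Let $E_m(N)$ be the subset represented by words of length at most $m$. Define a natural map $\lambda\colon E \to E$ by $\lambda(\bar a,w) = (\bar a,a_yw)$.

  For a connected simplicial set $N$, the projection $E(N) \to N^T$ is a fibrewise James construction~\cite{James55}.
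  More precisely, $E_m(N)$ arises from $E_{m-1}(N)$ by attaching $N^T\times N^m$ along the union of the subspaces on which one of the last $m$ coordinates equals $a_x$.
  These subspaces and their intersections are product bundles over $N^T$, and homotopy fibres commute with homotopy colimits over a fixed base.
  So the homotopy fibres of $E_m(N)$ and $E(N)$ over a vertex $\bar a$ are the James spaces $J_m(N)$ and $J(N)$ based at $a_x$.
  Since $N$ is connected, the inclusion $J_m(N) \to J(N)$ is $m$-connected, and multiplication by a vertex is a self-equivalence of the connected monoid $J(N)$.

  It follows that $E_m\circ A \to E\circ A$ is $m$-connected at each object, and that $\lambda$ is a weak equivalence of $E\circ A$.
  Hence $[E\circ A,B] \cong [E_\ell\circ A,B]$ is a finite set, and $\lambda$ permutes it. Let $e$ be the order of this permutation, and put $m = \max(e,\ell)$.

  Now let $f\colon A^S \to B$, $\sigma\colon S \to T$, and $Y \subseteq \sigma^{-1}(x)$. Order $Y$ linearly.
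  Colour each subset $\{i_1<\dots<i_j\}$ of $Y$ with $j \leq m$ by a minor of $f$ in $\pol(A,B)(T\sqcup[j])$, namely the one that sends $i_k$ to $k$ and follows $\sigma$ elsewhere.
  The number of colours does not depend on $f$. So if $Y$ is large enough, it has an $m$-element subset on whose $j$-element subsets the colour is a constant $g_j$, for each $j \leq m$.

  Substituting $a_x$ for any one of the last $j$ arguments of $g_j$ gives $g_{j-1}$. The $g_j$ therefore define a map $E_m\circ A \to B$, and this extends to a map $g\colon E\circ A \to B$.
  We have $g\lambda^e \simeq g$. Restricting to the empty word gives
  \[
    g_e(\bar a,a_y,\dots,a_y) \simeq g_0(\bar a) = f^\sigma(\bar a).
  \]
  The left side is the minor obtained by changing $\sigma$ to $y$ on $e$ elements of $Y$.
\end{proof}

\subsection{Making towers strict}

\begin{lemma} \label{lem:strict}
  Let $Z$ be fibrant. Every homotopy tower in $Z$ is represented by a tower in $\pol(A,Z)$.
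\end{lemma}

\begin{proof}
  Choose any representative $f_0$. Suppose that $f_i\colon N \to Z$ has been chosen, where $N = A^{[3]^i}$, and let $g\colon N^3 \to Z$ represent the next class.
  There are homotopies $H_1$ from $g(x,y,y)$ to $f_i(x)$ and $H_2$ from $g(y,y,z)$ to $f_i(z)$.

  On the diagonal $x = y = z$, they differ by a self-homotopy of $f_i$. Precompose this self-homotopy with the projection $(y,z) \mapsto z$ and append it to $H_2$.
  The restrictions to the diagonal are now homotopic relative to their ends, so by homotopy extension we may assume that they are equal.
  Then $H_1$ and $H_2$ glue to a homotopy on the subdiagram $\{y = z\}\cup\{x = y\}$ of $N^3$. Extend it to a homotopy of $g$, and let $f_{i+1}$ be the end map.
\end{proof}

\subsection{Making towers polynomial}

Call a diagram \emph{$p$-finite} if it is connected and its values have finitely many non-trivial homotopy groups, all of them finite $p$-groups.

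\begin{lemma} \label{lem:p}
  Let $Z$ be fibrant and $p$-finite, and suppose that it has a homotopy tower. For all sufficiently divisible $n$, there is a map $M_n\circ A \to Z$ whose restriction to $A$ represents the base of the tower.
\end{lemma}

The proof works with cochains. Let $\Lambda$ be a functor from $\cS$ to finite abelian groups. Let $C^*(X;\Lambda)$ be the complex of natural normalised cochains on $QX$ with values in $\Lambda$.
An element of $C^n(A^T;\Lambda)$ is a family of functions $A(s_0)_n^T \to \Lambda(s_n)$, one for each chain $s_0 \to\dots\to s_n$ in $\cS$.
The cochains for which all these functions have degree at most $e$ form a subcomplex $C^*_{\leq e}(A^T;\Lambda)$, which is natural in $T$.

Let $W$ be the quotient of $\coprod_i A^{[3]^i}$ by the identities~\eqref{eq:tower}. Maps $W \to Z$ are exactly the towers in $\pol(A,Z)$.
Likewise, cochains on $W$ are towers of cochains. Let $C^*_{\leq e}(W;\Lambda)$ consist of those whose terms all have degree at most $e$.

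\begin{lemma} \label{lem:ez}
  The complex $C^*(W;\Lambda)/C^*_{\leq e}(W;\Lambda)$ has no cohomology in dimensions at most $e$.
\end{lemma}

\begin{proof}
  We first prove the same statement with $A^T$ in place of $W$.
  Let $\widetilde\ZZ A$ be the kernel of the augmentation $\ZZ A \to \ZZ$. Let $I \subseteq \ZZ[A^T] = (\ZZ A)^{\otimes T}$ be spanned by the tensors with more than $e$ factors in $\widetilde\ZZ A$.
  A choice of a vertex of $A(s)$ gives decompositions
  \[
    \ZZ[A(s)^T] = \bigoplus_{S\subseteq T} \widetilde\ZZ A(s)^{\otimes S},
    \qquad
    I(s) = \bigoplus_{|S|>e} \widetilde\ZZ A(s)^{\otimes S}.
  \]
  So a function has degree at most $e$ if and only if it vanishes on $I$, and $I(s)$ is a direct summand.
  The quotient complex therefore consists of the natural cochains on the linear bar construction of $I$.

  The normalised chain complex of this bar construction consists of projective functors on $\cS$, and it has the same homology as $I$.
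  Since $A(s)$ is connected, $\widetilde\ZZ A(s)$ has no homology in dimension $0$. By the Eilenberg--Zilber and K\"unneth theorems, $I(s)$ has none in dimensions at most $e$.
  A non-negative complex of projectives that is exact in this range remains so after applying $\hom(-,\Lambda)$. This proves the statement for $A^T$.

  For a minion $P$ of abelian groups, let $\Tow(P)$ be the group of towers in $P$. To pass from the powers $A^T$ to $W$, it suffices to show that the functor $\Tow$ is exact.
  Let $P_i \subseteq P([3]^{i+1})$ consist of the elements $g$ with $g(\bar x,\bar y,\bar y) = g(\bar y,\bar y,\bar x) = 0$. This is a natural retract of $P([3]^{i+1})$, by the map
  \[
    g \mapsto g(\bar x,\bar y,\bar z) - g(\bar x,\bar y,\bar y) - g(\bar y,\bar y,\bar z) + g(\bar y,\bar y,\bar y).
  \]
  Recording $f_0$ and the differences $f_{i+1}(\bar x,\bar y,\bar z) - f_i(\bar x) + f_i(\bar y) - f_i(\bar z)$ gives a natural isomorphism $\Tow(P) \cong P([1])\times\prod_i P_i$. The right side is exact in $P$.
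\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:p}]
  A finite $p$-group acts nilpotently on every finite $p$-group. Refining the Postnikov tower of $Z$ by the lower central series of these actions, which is functorial, gives a finite sequence
  \[
    Z \simeq Z_r \to Z_{r-1} \to\dots\to Z_0 = *.
  \]
  Here $Z_j$ is the homotopy fibre of a map $Z_{j-1} \to K(\Lambda_j,n_j+1)$, where $n_j \geq 1$ and $\Lambda_j$ is a functor from $\cS$ to finite abelian $p$-groups; see~\cite[Section~7.2.2]{Lurie09} for the classification of such stages in diagrams.

  We choose a strict model of this sequence. Let $\delta\colon L(\Lambda,n) \to K(\Lambda,n+1)$ be the standard Kan fibration with contractible total space, whose two terms represent normalised $n$-cochains and $(n+1)$-cocycles~\cite{May67}.
  Inductively, represent the classifying map by a map $k_j\colon Z_{j-1} \to RK(\Lambda_j,n_j+1)$, and take $Z_j$ to be the pullback of $R\delta$ along $k_j$.
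  Then $Z_r$ is fibrant, and we may assume that $Z = Z_r$. A map $X \to Z$ is now the same as a sequence of cochains
  \[
    c_j \in C^{n_j}(X;\Lambda_j)
    \qquad\text{with}\qquad
    \delta c_j = k_j(c_1,\dots,c_{j-1}).
  \]

  Next we choose bounds $e_1 \leq\dots\leq e_r$ with $e_j \geq n_j$. Let $X = A^T$, and suppose that $c_1,\dots,c_{j-1}$ have degree at most $e_{j-1}$.
  The value of $k_j(c_1,\dots,c_{j-1})$ at a given chain and a simplex $\bar a \in A(s_0)^T_{n_j+1}$ is a fixed function of the image of $\bar a$ in $Z_{j-1}$.
  This image is the list of pullbacks of $c_1,\dots,c_{j-1}$ along $\bar a\colon\cS(s_0,-)\times\Delta^{n_j+1} \to A^T$. It lies in a fixed finite abelian $p$-group, and it has degree at most $e_{j-1}$ as a function of $\bar a$.
  By Lemma~\ref{lem:compose}, we can choose $e_j$, independently of $T$, so that $k_j(c_1,\dots,c_{j-1})$ has degree at most $e_j$.

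  By Lemma~\ref{lem:strict}, the homotopy tower gives a map $(c_1,\dots,c_r)\colon W \to Z$. We deform it until $c_j \in C^{n_j}_{\leq e_j}(W;\Lambda_j)$ for every $j$.
  Suppose that this holds below $j$. Then $\delta c_j$ has degree at most $e_j$, so $c_j$ is a cocycle of the quotient complex in Lemma~\ref{lem:ez}.
  Hence $c_j = c'_j + \delta b$ for some $b$ and some $c'_j$ of degree at most $e_j$.
  Replacing $c_j$ with $c'_j$ changes the map $W \to Z_j$ by a homotopy over $Z_{j-1}$. Lift this homotopy along the fibration $Z \to Z_j$, and continue with $j+1$.

  We obtain a tower in $\pol(A,Z)$ all of whose cochains have degree at most $e_r$, and whose base has not changed up to homotopy.
  The minion of its minors embeds in $P_{e_r}(D,G)$. Here $D$ is the product of the sets $A(s)_{n_j}$, and $G$ is the product of the coefficient groups over all $j$ and all chains of length $n_j$.
  By Theorem~\ref{thm:tower} and Lemma~\ref{lem:lift}(2), $M_n$ maps to this minion for all sufficiently divisible $n$.
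  The only unary element of the minion is the base of the tower, so the resulting map $M_n\circ A \to Z$ extends it.
\end{proof}

\subsection{Separating the primes}

It remains to reduce to $p$-finite targets. Even when the fundamental group is abelian, its $q$-part may act on the $p$-part of a higher homotopy group for $q \neq p$. The next lemma shows that the high terms of a tower do not detect such actions.
Its proof takes place in the $\infty$-category of diagrams of spaces.

\begin{lemma} \label{lem:primes}
  Let $B$ be a finite homotopy type with a homotopy tower whose base is the class of $h$.
  Then there are $p$-finite diagrams $Z_p$, for finitely many primes $p$, a map $\prod_p Z_p \to B$, and a homotopy tower in $\prod_p Z_p$ whose base is sent to the class of $h$.
\end{lemma}

\begin{proof}
  Let $B$ be $\ell$-coskeletal, and choose a strict tower $(f_i)$ by Lemma~\ref{lem:strict}.

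  \emph{The fundamental groups.}
  Fix $s \in \cS$ and a vertex of $A(s)$. On fundamental groups, \eqref{eq:tower} gives
  \[
    f_{i+1}(a,1,1) = f_{i+1}(1,1,a) = f_i(a)
    \qquad\text{and}\qquad
    f_{i+1}(1,a,1) = f_i(a)^{-1}.
  \]
  So all the $f_i$ have the same image $\Pi(s)$, and every single coordinate of every $f_i$ maps onto it. This group is abelian, since $(a,1,1)$ and $(1,1,b)$ commute.

  Factor $f_0$ as $A \to B' \to B$, where $B'(s)$ is the connected covering space with fundamental group $\Pi(s)$. Each $f_i$ has a unique lift to $B'$ that extends the lift of $f_0$ on the diagonal.
  By uniqueness of lifts, $B'$ is a diagram and the lifts form a tower, which we again denote by $(f_i)$.

  \emph{The new targets.}
  Let $\Gamma$ be the $1$-truncation of $B'$. Its fundamental groups are finite abelian, so it is the product of its $p$-localisations $\Gamma_p$. Write $\Gamma = \Gamma_p\times\Gamma_{p'}$.
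  The fibres of $B' \to \Gamma$ are simply connected and have finite homotopy groups. So $B'$ is the product over $\Gamma$ of its fibrewise $p$-localisations $B_p \to \Gamma$. Only finitely many primes contribute to either product.

  Pullback along $\Gamma \to \Gamma_p$ has a right adjoint, as in every $\infty$-topos~\cite{Lurie09}. Let $Z'_p \to \Gamma_p$ be its value at $B_p$. Thus
  \begin{equation} \label{eq:sections}
    \Map_{\Gamma_p}(X,Z'_p) \simeq \Map_\Gamma(X\times\Gamma_{p'},B_p)
  \end{equation}
  for every $X$ over $\Gamma_p$. For $X = \cS(s,-)$, this describes the fibres of $Z'_p(s) \to \Gamma_p(s)$.
  By obstruction theory, their homotopy groups are finite $p$-groups and vanish from dimension $\ell$ on. So the same holds for every component of $Z'_p(s)$.
  The counits of the adjunctions give a map $Z' = \prod_p Z'_p \to B'$ over $\Gamma$.

  \emph{Unique lifting.}
  Call a map $g\colon A^S \to B'$ \emph{spread} if, for every $s$, at least $\ell+2$ of its coordinates map $\pi_1A(s)$ onto $\Pi(s)$. We claim that the space of lifts of a spread map to $Z'$ is contractible.

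  Put $X = A^S$, viewed over $\Gamma$ by means of $g$. By~\eqref{eq:sections}, it suffices to show that the graph map $X \to X\times\Gamma_{p'}$ induces an equivalence on $\Map_\Gamma(-,B_p)$ for each $p$.
  These mapping spaces are homotopy limits of spaces of lifts, one for each arrow of $\cS$.
  By obstruction theory, it therefore suffices to show that
  \begin{equation} \label{eq:graph}
    H^j\bigl(X(s)\times\Gamma_{p'}(s);V\bigr) \to H^j(X(s);V)
  \end{equation}
  is bijective for all $s$, all $j \leq \ell+1$, and all finite $p$-primary $\Pi(s)$-modules $V$.

  Let $V_0$ be the submodule fixed by the $p'$-part of $\Pi(s)$, and write $V = V_0\oplus V_1$ by averaging.
  The left side of~\eqref{eq:graph} is $H^j(X(s);V_0)$, and the map is induced by the inclusion of $V_0$.
  Every composition factor of $V_1$ is a finite field on which $\Pi(s)$ acts by a non-trivial character.
  With these coefficients, the K\"unneth theorem expresses the cohomology of $A(s)^S$ as a tensor product over the coordinates. At least $\ell+2$ of the factors vanish in dimension $0$, because $g$ is spread.
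  Hence $H^j(X(s);V_1) = 0$ for $j \leq \ell+1$, and the claim follows.

  \emph{The lifted tower.}
  Choose $i_0$ with $3^{i_0} \geq \ell+2$. For $i \geq i_0$, the map $f_i$ is spread, and so is $(\bar x,\bar y) \mapsto f_i(\bar x)$.
  By the claim, the classes of these maps have unique preimages among homotopy classes of maps to $Z'$.
  The preimages $f'_i$ of the $f_i$ therefore satisfy~\eqref{eq:tower} for $i \geq i_0$.
  The minors of $f'_{i_0+j}$ along the projections $[3]^{i_0}\times[3]^j \to [3]^j$ form a homotopy tower in $Z'$, and its base is sent to the class of $f_0$.
  Finally, let $Z_p \subseteq Z'_p$ consist of the components met by this base. All powers of $A$ are connected, so the whole tower lands in $\prod_p Z_p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extend}]
  Apply Lemma~\ref{lem:p}, with a common $n$, to fibrant models of the diagrams $Z_p$ from Lemma~\ref{lem:primes}.
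  This gives a map $M_n\circ A \to \prod_p Z_p \to B$ whose restriction to $A$ is homotopic to $h$.
  As $A \to M_n\circ A$ is an inclusion, homotopy extension makes the restriction equal to $h$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  As $B$ is $\ell$-coskeletal, truncating the template at dimension $\ell$ does not change $\pol(A,B)$. This minion maps to the recurrent minion of Proposition~\ref{prop:recurrent}.

  If there is no homotopy tower in $B$, then $\PCSP(A,B)$ is \NP-hard by Theorem~\ref{thm:hardness}, and no $C$ exists by Example~\ref{ex:tower}.
  If there is one, then $M_n\circ A \to B$ for some $n$ by Proposition~\ref{prop:extend}. So we can take $C = M_n\circ A$, and the problem is in \Ptime{} by Lemma~\ref{lem:algorithm}.
  For $\PExt(h)$, apply the same argument to towers whose base is the class of $h$.
\end{proof}

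\begin{proof}[Proof of Corollary~\ref{cor:extension}]
  Let $B$ be a minimal Kan complex for $Z$, and represent $h$ by a simplicial map $Y \to B$.
  After a choice of a vertex, $M\circ Y$ is Milnor's free simplicial group on $Y$, which models $\Omega\Sigma|Y|$~\cite{Milnor72}. Its quotients $M_n\circ Y$ are connected simplicial groups, and hence Kan complexes.

  Suppose that $h$ factors through a connected H-space $H$. Since $H$ is a homotopy retract of $\Omega\Sigma H$~\cite{James55}, the map $h$ extends to $M\circ Y$.
  By Example~\ref{ex:tower} and Proposition~\ref{prop:extend}, it then extends to some $M_n\circ Y$.
  Run the algorithm of Lemma~\ref{lem:algorithm} on the $\ell$-skeleton of the input. If $|g|$ extends continuously, the algorithm accepts, because $M_n\circ Y$ is a Kan complex. If it accepts, then $hg$ extends to $X$, because $B$ is $\ell$-coskeletal.

  If $h$ does not factor through a connected H-space, then it extends to no $M_n\circ Y$. So $\PExt(h)$ is \NP-hard by the previous proof. Its \Yes{} and \No{} instances keep their answers in the continuous problem, since $B$ is a Kan complex.
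\end{proof}

\begin{remark}
  The boundaries in Theorems~\ref{thm:main} and~\ref{thm:degree} are decidable for templates that satisfy the respective hypotheses.
  Search in parallel for a map $M_n\circ A \to B$ and for a height at which $\pol(A,B)$ has no partial tower. Each test is finite. By the proofs above and K\H{o}nig's lemma, exactly one of the two searches succeeds.
\end{remark}

\section{Conclusion} \label{sec:conclusion}

For connected templates, and for templates with polymorphisms of bounded degree, tractability has a single source unless $\Ptime = \NP$: a coset problem over finite groups that lies between the two sides.
We close with the limits of these results.

\paragraph{Infinite homotopy groups}
Our use of Ramsey's theorem needs finite homotopy groups, so spheres are not covered as targets. For such targets we obtain only a sufficient condition for hardness, by composing $h$ with maps to finite homotopy types.

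\begin{question}
  Does the dichotomy of Corollary~\ref{cor:extension} hold if $Z$ is simply connected and its finitely many non-trivial homotopy groups are only finitely generated?
\end{question}

\paragraph{Disconnected templates}
Discrete diagrams are fibrant, so without connectivity Definition~\ref{def:template} would include every finite-template PCSP.
An intermediate goal is the case where the components of $A$ and $B$ form the same tractable CSP template.

\paragraph{Recurrence alone}
Theorem~\ref{thm:hardness} needs only recurrence, whereas Theorem~\ref{thm:tower} also uses addition of polymorphisms. We do not know whether every recurrent minion with a tower receives a homomorphism from $M$.

\end{document}
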